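\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\mathrm{Var}}

\title{\textsc{Bootstrapping Suprema of Bounded Empirical Processes without Entropy Conditions: An Observable Error Bound and the Optimal Factor Four}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what an i.i.d.\ sample reveals about the distribution of the supremum of an empirical process when the indexing class is countable and uniformly bounded, but otherwise arbitrary. We first bound the error of the Rademacher bootstrap by a statistic. Up to a logarithmic factor and an explicit remainder, the error in integrated distribution functions is at most the asymmetry of a skewed multiplier bootstrap, measured on shifted maxima. No entropy, Donsker, or variance condition is needed. We then show that this statistic cannot be replaced by the envelope, the covariance error, and the mean and variance of the Gaussian supremum, as has been proposed: all of these can be well behaved while no estimator of the sampling distribution is consistent. Finally, we find the exact worst-case cost of dropping entropy conditions. We construct a confidence band that is valid at every sample size and asymptotically exact on every non-degenerate Donsker class. With high probability it is at most $4+o(1)$ times too wide whenever the expected supremum diverges. No valid band of constant width around the sample means can improve on the factor four.
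\end{abstract}

\section{Introduction}

\subsection{Estimating the sampling distribution of suprema without entropy conditions}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on a measurable space $S$. Let $\F$ be a countable class of measurable functions $f:S\to[0,1]$, and put
\[
\G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad \|\G_n\|=\sup_{f\in\F}|\G_n(f)| .
\]
Both $\F$ and $P$ may change with $n$. Simultaneous inference on the means $Pf$ requires the quantiles of $\|\G_n\|$. There are two established ways to obtain them, and each has a drawback.

\begin{itemize}
\item \emph{Gaussian and bootstrap approximations} give asymptotically exact quantiles. They are justified when $\F$ is Donsker \citep{GZ90} or has moderate entropy \citep{CCK14,CCK16}. These properties have to be assumed, and the theory gives no guarantee if they fail.

\item \emph{Rademacher bounds} hold for every class \citep{K01,BBL02}. They use twice the observed Rademacher complexity as an upper estimate of $\E\|\G_n\|$. For Donsker classes this is asymptotically twice the true value, and in general it can be four times the true value.
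\end{itemize}

\citet{G23} asked for the best of both: a bootstrap approximation that needs neither entropy bounds nor lower bounds on the variances of the individual $f$. He proposed error bounds in terms of the envelope, the error of the estimated covariance function, and the mean and variance of the supremum of the Gaussian $P$-bridge. This raises three questions. Is any method, bootstrap or not, consistent under such assumptions? If not, can the data tell us when the bootstrap is right? And how much must a method lose if it is to be valid for every class? We answer all three for bounded classes.

\subsection{Contributions and overview of the results}

Section~\ref{sec:vec} contains the probabilistic core. Proposition~\ref{prop:sym} is a symmetrization inequality for sums of i.i.d.\ random vectors with leading constant one. Its remainder is governed by an \emph{asymmetry index}, which compares a skewed multiplier process with its own negative, conditionally on the data. Proposition~\ref{prop:net} bounds this index.

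Section~\ref{sec:ep} contains the statistical results. Theorem~\ref{thm:obs} bounds the error of the bootstrap by an explicit function of the sample. Theorem~\ref{thm:band} turns this bound into a confidence band that is valid for all $\F$, $P$ and $n\ge2$. The band is nearly exact when the observed error bound is small. Up to lower-order terms, its radius is at most four times the expected supremum. Two lower bounds follow, and both apply to all statistical procedures. Theorem~\ref{thm:nogo} answers the first question in the negative. It also shows that the dependence of Theorem~\ref{thm:obs} on the asymmetry index is optimal up to the logarithm. Theorem~\ref{thm:four} shows that the factor four is optimal. The constant lost in the classical symmetrization and desymmetrization inequalities is therefore an information-theoretic limit.

Section~\ref{sec:app} treats Donsker classes, high-dimensional mean vectors, and classes of sets. Appendix~\ref{app:aux} collects auxiliary results, and Appendices~\ref{app:vec}--\ref{app:app} contain the proofs.

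\section{Dimension-free results for sums of i.i.d.\ random vectors}\label{sec:vec}

\subsection{Two basic results}

Let $T$ be a countable set and write $\|x\|=\sup_{t\in T}|x(t)|$ for $x\in\mathbb R^T$. Denote by $\HH$ the set of \emph{shifted maxima}
\[
h(x)=\max_{1\le j\le k}\{s_jx(t_j)+b_j\},\qquad k\ge1,\quad t_j\in T,\quad s_j\in\{-1,0,1\},\quad b_j\in\mathbb R .
\]
For random vectors with integrable norms define
\[
\zeta(U,V)=\sup_{h\in\HH}|\E h(U)-\E h(V)| .
\]
This distance dominates $|\E(\|U\|-s)_+-\E(\|V\|-s)_+|$ for every $s$, so it controls the laws of the norms.

Throughout, $\varepsilon_i$ are independent random signs and $\xi_i$ are independent centered Bernoulli variables with
\[
\PP\{\xi_i=3/4\}=1/4,\qquad \PP\{\xi_i=-1/4\}=3/4 .
\]
Both sequences are independent of the data. For fixed bounded vectors $y=(y_1,\dots,y_n)$ define the Rademacher complexity and the \emph{asymmetry index} by
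\[
W(y)=\E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iy_i\Big\|,\qquad
A(y)=\max_{I\subseteq\{1,\dots,n\}}\zeta\Big(\frac1{\sqrt n}\sum_{i\in I}\xi_iy_i,\ -\frac1{\sqrt n}\sum_{i\in I}\xi_iy_i\Big).
\]
We always have $A(y)\le W(y)$. The index is measurable in $y$, because rational $b_j$ suffice.

\begin{proposition}[Symmetrization with constant one]\label{prop:sym}
Let $Y_1,\dots,Y_n$ be i.i.d.\ centered random vectors in $\mathbb R^T$ with $\E\|Y_1\|<\infty$. Set $S_n=n^{-1/2}\sum_iY_i$, $R_n=n^{-1/2}\sum_i\varepsilon_iY_i$ and $w=\E\|S_n\|$. Then, for every $\delta>0$ with $\delta\ge\E A(Y_1,\dots,Y_n)+w/\sqrt n$,
\[
\zeta(S_n,R_n)\le16\,\delta\log_2(4+4w/\delta).
\]
\end{proposition}

\begin{remark}[Idea of the proof]
The weights $1/4+\xi_i$ take the values $1$ and $0$, whereas the weights $1/4-\xi_i$ take the values $\pm1/2$. A small index allows us to exchange the former for the latter, and the shifts $b_j$ absorb the common term $\frac14\sum_iY_i$. This replaces a plain sum by half of a symmetrized sum plus half of a plain sum, each twice as long. Iterating makes the unsymmetrized part negligible. The argument passes through samples much larger than $n$, but only the index at size $n$ enters.
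\end{remark}

The second result shows that the index is small in familiar situations. The symbol $\lesssim$ hides absolute constants.

\begin{proposition}[Upper bound on the index]\label{prop:net}
Let $y,y'$ satisfy $\|y'_i\|\le1$ for all $i$. Suppose that $(y_1'(t),\dots,y_n'(t))$ takes at most $N$ values as $t$ ranges over $T$, and put $\ell=\log(2N+1)/\sqrt n$. Then
\[
A(y)\lesssim W(y-y')+\sqrt{W(y)\,\ell}+\ell .
\]
\end{proposition}

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{On symmetrization.} The classical inequalities give $\frac12\E\|R_n\|\le\E\|S_n\|\le2\E\|R_n\|$. Proposition~\ref{prop:sym} compares whole distributions, and it replaces both constants by $1+o(1)$ when $n\to\infty$ and $\E A=o(w)$. The distance $\zeta$ is an ideal metric in the sense of \citet{Z97}.

\item \emph{On high-dimensional central limit theorems.} Proposition~\ref{prop:net} is a variant of the randomized Lindeberg method of \citet{DZ20} and \citet{CCKK22}, and we claim no novelty for it. Nearly $n^{-1/2}$ rates over rectangles are now known for general covariance matrices \citep{CCKK26,LM26}. Those bounds depend on the logarithm of the dimension. Proposition~\ref{prop:sym} involves no dimension, net, or covariance matrix.
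\end{itemize}

\section{Results for suprema of empirical processes}\label{sec:ep}

\subsection{Notation and definitions}

From now on $T=\F$ is a countable class of $[0,1]$-valued functions. We write $P_n$ for the empirical measure, and $\E^*$ and $\PP^*$ for expectation and probability given the data. The Gaussian $P$-bridge $G_P$ has covariance function $\mathcal C_P(f,g)=Pfg-Pf\,Pg$. With $\widehat Y_i(f)=f(X_i)-P_nf$ we set
\[
\G_n^*=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\widehat Y_i,\qquad \widehat w_n=W(\widehat Y_1,\dots,\widehat Y_n),\qquad \widehat A_n=A(\widehat Y_1,\dots,\widehat Y_n).
\]
The last two quantities are statistics. We put $w_n=\E\|\G_n\|$. We denote by $c_n(p)$ the $p$-quantile of $\|\G_n\|$ and by $c_n^*(p)$ the conditional $p$-quantile of $\|\G_n^*\|$. For $\gamma\in(0,1)$ let $\kappa_n=\log(7n/\gamma)/\sqrt n$ and
\begin{equation}\label{eq:eta}
\widehat u_n=3\sqrt{\widehat w_n\kappa_n}+12\kappa_n,\qquad
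\widehat\delta_n=\widehat A_n+14\,\widehat u_n,\qquad
\widehat\eta_n=17\,\widehat\delta_n\log_2\big(8+8\widehat w_n/\widehat\delta_n\big).
\end{equation}

\subsection{An observable bootstrap approximation inequality}

\begin{theorem}[Observable error bound]\label{thm:obs}
Let $\F$ be any countable class of $[0,1]$-valued functions, $P$ any law, $n\ge1$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$,
\begin{equation}\label{eq:obs}
\sup_{s\in\mathbb R}\Big|\E\big(\|\G_n\|-s\big)_+-\E^*\big(\|\G_n^*\|-s\big)_+\Big|\le\widehat\eta_n .
\end{equation}
On the same event, for all $s\in\mathbb R$ and $t>0$,
\begin{equation}\label{eq:levy}
\PP^*\{\|\G_n^*\|>s+t\}-\frac{2\widehat\eta_n}{t}\ \le\ \PP\{\|\G_n\|>s\}\ \le\ \PP^*\{\|\G_n^*\|>s-t\}+\frac{2\widehat\eta_n}{t}.
\end{equation}
\end{theorem}

Thus the L\'evy distance between the sampling and the bootstrap distribution is at most $\sqrt{2\widehat\eta_n}$. Their Kolmogorov distance is at most
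\[
\inf_{t>0}\Big[\sup_s\PP^*\{s\le\|\G_n^*\|\le s+t\}+2\widehat\eta_n/t\Big].
\]
The anti-concentration term refers to the bootstrap distribution, so this bound is observable too. Any larger statistic may be used in place of $\widehat A_n$, for example the bound of Proposition~\ref{prop:net} with a net chosen from the data.

\begin{remark}[Other bootstrap procedures]
By the triangle inequality, Theorem~\ref{thm:obs} assesses every other estimate of the sampling distribution. In the metric of \eqref{eq:obs}, the error of such an estimate is within $\widehat\eta_n$ of its distance to the Rademacher bootstrap. This applies to Efron's bootstrap and to the truncated Karhunen--Lo\`eve bootstrap of \citet{G23}.
\end{remark}

\subsection{The certified bootstrap}

\begin{algorithm}[Certified bootstrap]\label{alg}
Let $n\ge2$ and $\alpha\in(0,1)$. Put $\gamma=\alpha/n$ and $\alpha_n=\alpha-\gamma$.
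\begin{itemize}
\item[]\emph{Step 1.} Compute $\widehat w_n$, $\widehat u_n$ and $\widehat\eta_n$ as in \eqref{eq:eta}.
\item[]\emph{Step 2.} Let $\widehat r_n$ be the smaller of
\[
\inf_{0<\theta<\alpha_n}\Big\{c_n^*(1-\alpha_n+\theta)+\frac{2\widehat\eta_n}{\theta}\Big\}
\qquad\text{and}\qquad
2\widehat w_n+10\,\widehat u_n+\sqrt{\tfrac12\log(1/\alpha_n)} .
\]
\item[]\emph{Step 3.} Report the band $P_nf\pm\widehat r_n/\sqrt n$, $f\in\F$.
\end{itemize}
\end{algorithm}

\begin{theorem}[Validity and width]\label{thm:band}
For every countable class of $[0,1]$-valued functions, every $P$ and every $n\ge2$,
\[
\PP\{\|\G_n\|\le\widehat r_n\}\ge1-\alpha .
\]
Moreover, the following hold together with probability at least $1-\alpha/n$:
\begin{itemize}
\item[(i)] $c_n(1-\alpha_n)\le\widehat r_n\le c_n(1-\alpha_n+2\theta)+4\widehat\eta_n/\theta$ for all $\theta\in(0,\alpha_n/2)$;
\item[(ii)] $\widehat r_n\le4w_n+C_\alpha(1+\sqrt{w_n})$, where $C_\alpha$ depends only on $\alpha$.
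\end{itemize}
\end{theorem}

By the bounded differences inequality, $\|\G_n\|=w_n+O_P(1)$. Hence, if $w_n\to\infty$, part (ii) says that $\widehat r_n$ is at most $4+o(1)$ times the true quantile.

\subsection{Lower bounds}

Estimators in this subsection are arbitrary. They may be randomized and may use full knowledge of $\F$.

\begin{theorem}[No consistent estimator]\label{thm:nogo}
For all sufficiently large $n$ and every $\theta\in(0,1]$ there are a finite set $S$, a finite class $\F$ of $[0,1]$-valued functions, and a finite family $\mathcal P$ of laws with the following properties. For all $P\in\mathcal P$,
\begin{gather*}
\E\|\G_n\|\vee\E\|G_P\|\le1,\qquad \Var(\|G_P\|)\ge\tfrac1{50},\qquad \min_{f\in\F}\mathcal C_P(f,f)\ge\tfrac1{16},\\
\E\max_{f,g\in\F}|\mathcal C_{P_n}(f,g)-\mathcal C_P(f,g)|\le n^{-1/2},\qquad \widehat A_n\lesssim\theta+n^{-1/4}.
\end{gather*}
Nevertheless:
\begin{itemize}
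\item[(i)] every estimator $\widehat m$ satisfies $\max_{P\in\mathcal P}\PP\{|\widehat m-\E\|\G_n\||\ge\theta/10\}\ge1/2$;
\item[(ii)] if $\theta=1$, every estimator $\widehat F$ of the distribution function satisfies
\[
\max_{P\in\mathcal P}\PP\Big\{\sup_s\big|\widehat F(s)-\PP\{\|\G_n\|\le s\}\big|\ge1/4\Big\}\ge1/2 .
\]
\end{itemize}
\end{theorem}

Part (i) concerns the value $s=0$ in \eqref{eq:obs}. It shows that, at levels between $n^{-1/4}$ and $1$, no method has a worst-case error of smaller order than the asymmetry index.

\begin{remark}[On the bounds of \citealp{G23}]\label{rem:g}
For the class in part (ii), the Gaussian and bootstrap approximation inequalities in Sections 2.1, 3.2 and 3.5 of that paper would give an error of order $n^{-1/6}$. They therefore cannot hold as stated. The smoothing lemma in its Appendix B.1 omits the singular part of the second derivative of the maximum norm. Theorem~\ref{thm:nogo} shows that no other resampling scheme attains those bounds either. We use none of the results of that paper.
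\end{remark}

\begin{theorem}[The factor four is optimal]\label{thm:four}
Let $n\ge1$, $\alpha,\epsilon\in(0,1)$ and $0<\theta\le\sqrt n/4$. There are a finite set $S$ and a finite class $\F$ of $[0,1]$-valued functions with the following property. If a statistic $\widehat r$ satisfies $\PP\{\|\G_n\|\le\widehat r\}\ge1-\alpha$ for every law on $S$, then for some law on $S$,
\[
\E\big|\|\G_n\|-\theta\big|\le\epsilon\theta\qquad\text{and}\qquad\PP\{\widehat r\ge(4-\epsilon)\theta\}\ge1-\alpha .
\]
\end{theorem}

Under this law the supremum is essentially the constant $\theta$, yet the reported bound is about $4\theta$ or more. Taking $\theta\to\infty$ matches Theorem~\ref{thm:band}(ii).

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{Conditions for bootstrap consistency.} \citet{GZ90} characterize the bootstrap central limit theorem by the Donsker property. That is an asymptotic statement about a fixed class and a particular method. \citet{CCK14,CCK16} allow changing classes under entropy bounds. Theorem~\ref{thm:obs} replaces such assumptions by a statistic. Diagnostics for bootstrap failure go back at least to \citet{B97}, who studied parametric models asymptotically.

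\item \emph{Finite-sample confidence regions.} For a bounded scalar mean, \citet{RW00} obtain intervals that are valid for each $n$ and asymptotically efficient. \citet{ABR10} give non-asymptotic resampling regions in high dimensions, with their main results for Gaussian or symmetric data. \citet{MS26} derive confidence regions from concentration inequalities for the bootstrap empirical process. We are not aware of an earlier band that is valid for all bounded classes and asymptotically exact on all non-degenerate Donsker classes.

\item \emph{Impossibility results.} \citet{GNSW24} show that the risk of a learned predictor can be impossible to estimate in overparameterized models. Our target is the supremum itself, and we identify the sharp constant. We are not aware of an earlier determination of this constant.

\item \emph{Combinatorial tools.} Both lower bounds use the secret sharing scheme of \citet{S79}. The proof of Theorem~\ref{thm:four} also uses two labeling devices from finite model theory. One removes cliques \citep{HO03}. The other, applied repeatedly, removes induced cycles \citep{HKN22}. We randomize these devices so that two families of distributions remain indistinguishable.
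\end{itemize}

\section{Applications}\label{sec:app}

In this section $\alpha$ is fixed and $\gamma=\alpha/n$. By Theorem~\ref{thm:band}, the band is valid in every example whether or not the stated conditions hold. The conditions only ensure that it is not conservative.

\subsection{Confidence bands over Donsker classes}

\begin{proposition}\label{prop:donsker}
Let $\F$ be a fixed countable $P$-Donsker class of $[0,1]$-valued functions, at least one of which has positive variance. Then $\widehat\eta_n\to0$ in probability and $\PP\{\|\G_n\|\le\widehat r_n\}\to1-\alpha$.
\end{proposition}

No rate of equicontinuity is required, and the infimum of the variances may be zero.

\subsection{Simultaneous inference on high-dimensional mean vectors}

\begin{proposition}\label{prop:hd}
Let $S=[0,1]^d$ and let $\F$ consist of the coordinate maps. Suppose that their variances are bounded below by a positive constant and that $\log^5(dn)\log^4n=o(n)$. Then $\PP\{\|\G_n\|\le\widehat r_n\}\to1-\alpha$.
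\end{proposition}

Asymptotic validity of the ordinary bootstrap is known under weaker growth conditions. The gain here is that the same band is also valid for every $n\ge2$ and $d$, with no condition on the variances.

\subsection{Classes of sets that need not be Donsker}

Let $\F$ consist of indicator functions. Denote by $N_n$ the number of distinct vectors $(f(X_1),\dots,f(X_n))$, and by $v_n$ the size of the largest shattered subset of the sample.

\begin{proposition}\label{prop:sets}
For every countable class of indicators and every sample,
\[
\frac{v_n/8-\sqrt{v_n}}{\sqrt n}\ \le\ \widehat A_n\ \lesssim\ \sqrt{\frac{\widehat w_n\log(2N_n+1)}{\sqrt n}}+\frac{\log(2N_n+1)}{\sqrt n}.
\]
In particular, let $\F$ and $P$ vary with $n$ so that $w_n=O(1)$ and $\log N_n=o_P(\sqrt n)$. Then the L\'evy distance between the sampling and the bootstrap distribution tends to zero in probability.
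\end{proposition}

For a fixed class, the condition $\log N_n=o_P(\sqrt n)$ together with pregaussianity gives the Donsker property \citep{GZ84}. For bootstrapping the supremum, pregaussianity can thus be replaced by $w_n=O(1)$.

\section{Conclusion}

For bounded classes and without entropy conditions, the distribution of the supremum cannot be estimated consistently. The data can nevertheless certify the accuracy of the bootstrap, and the worst-case cost of guaranteed coverage is exactly a factor of four. Three limitations remain.

\begin{itemize}
\item \emph{Computation and constants.} We have no efficient algorithm for $\widehat A_n$, only upper bounds such as Proposition~\ref{prop:net}. The constants in \eqref{eq:eta} are far too large for routine use.
\item \emph{Sharpness of the error bound.} We do not know whether the logarithm in Proposition~\ref{prop:sym} is needed. Theorem~\ref{thm:nogo} is a worst-case statement, and a large index need not mean that the bootstrap fails for a given class.
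\item \emph{Scope.} Proposition~\ref{prop:sym} needs only an integrable envelope, but Theorems~\ref{thm:obs} and~\ref{thm:band} use boundedness. Some known tail restriction is necessary \citep{BS56}. Theorem~\ref{thm:four} concerns bands of constant width centered at the sample means.
\end{itemize}

\appendix

\section{Auxiliary results}\label{app:aux}

We write $U\oplus V$ for the sum of independent copies of $U$ and $V$.

\begin{lemma}\label{lem:zeta}
The function $\zeta$ satisfies the triangle inequality and the following.
\begin{itemize}
\item[(a)] $\zeta(aU,aV)=|a|\,\zeta(U,V)$, and $\zeta(U\oplus U',V\oplus V')\le\zeta(U,V)+\zeta(U',V')$.
\item[(b)] $\zeta(U,V)\le\E\|U-V\|$. If $U$ and $V$ are centered, then $\zeta(U,V)\le\E\|U\|\vee\E\|V\|$.
\item[(c)] $|\E(\|U\|-s)_+-\E(\|V\|-s)_+|\le\zeta(U,V)$ for all $s$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\HH$ is invariant under $h\mapsto h(a\,\cdot)/|a|$ for $a\neq 0$, and under $h\mapsto h(\cdot+x)$. Conditioning on one summand at a time gives (a). Each $h\in\HH$ is convex and $1$-Lipschitz, so $0\le\E h(U)-h(0)\le\E\|U\|$ for centered $U$. This gives (b). For (c), note that $(\|\cdot\|-s)_+$ is an increasing limit of elements of $\HH$.
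\end{proof}

\begin{lemma}\label{lem:loo}
Let $V_1,\dots,V_n$ be independent and centered, with finitely many values in $[-1,1]$. Let $U_I=n^{-1/2}\sum_{i\in I}V_iy_i$.
\begin{itemize}
\item[(a)] $\E\|U_I\|\le W(y)$ for all $I$. Hence $A(y)\le W(y)$ and $|A(y)-A(y')|\le2W(y-y')$.
\item[(b)] Suppose that $\|y_i\|\le1$ and that $h$ is convex and $1$-Lipschitz. Put $c_i=\E h(U_I)-\E h(U_{I\setminus\{i\}})$. Then $0\le c_i\le n^{-1/2}$ and $\sum_ic_i\le W(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $V_i\mathbf 1\{i\in I\}$ is a conditional expectation of a random sign. So (a) follows from Jensen's inequality and Lemma~\ref{lem:zeta}(b). In (b), the bounds on $c_i$ follow from Jensen's inequality and the Lipschitz property. If $|I|=k\ge1$, then
\[
\frac1k\sum_{i\in I}h(U_{I\setminus\{i\}})\ge h\big((1-1/k)U_I\big)\ge h(U_I)-\|U_I\|/k .
\]
Take expectations and use (a).
\end{proof}

\begin{lemma}[Poissonization]\label{lem:poi}
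Let $T_k$ be the $k$th partial sum of i.i.d.\ centered vectors with integrable norm. Let $N$ be an independent Poisson variable with integer mean $m\ge1$. Then $\zeta(T_m,T_N)\le\E\|T_m\|/(2\sqrt m)$.
\end{lemma}

\begin{proof}
Fix $h\in\HH$ and put $\psi(k)=\E h(T_k)$. By Jensen's inequality, $\psi$ is nondecreasing. For $j<k$ we have $\E[T_j\mid T_k]=(j/k)T_k$. Hence $\E\|T_k\|/k$ is nonincreasing, and
\[
\psi(j)\ge\E h\big((j/k)T_k\big)\ge\psi(k)-(k-j)\,\E\|T_k\|/k .
\]
Therefore $|\psi(k)-\psi(m)|\le|k-m|\,\E\|T_m\|/m$ for all $k$. Since $\psi$ is monotone and $\E(N-m)_+=\E(m-N)_+\le\sqrt m/2$, the claim follows.
\end{proof}

\begin{lemma}[\citealp{M89,MR06}]\label{lem:conc}
Let $Z$ be a function of independent variables $X_1,\dots,X_n$, and let $t>0$.
\begin{itemize}
\item[(a)] If changing one variable changes $Z$ by at most $c$, then $\PP\{Z\ge\E Z+t\}\le e^{-2t^2/(nc^2)}$.
\item[(b)] Suppose that $Z\ge0$ and that there are functions $Z_i$, not depending on $X_i$, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le2Z$. Then $\PP\{|Z-\E Z|\ge t\}\le2\exp\{-t^2/(4\E Z+4t)\}$.
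\end{itemize}
\end{lemma}

\section{Proofs of the results in Section~\ref{sec:vec}}\label{app:vec}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sym}}]
Extend $Y_1,\dots,Y_n$ to an infinite i.i.d.\ sequence. Put $a=\E A(Y_1,\dots,Y_n)$ and $\rho=w/\sqrt n$, so that $a+\rho\le\delta$. For $t>0$ and an independent Poisson variable $N$ with mean $tn$, define
\[
\Pi_t=\frac1{\sqrt n}\sum_{i\le N}Y_i,\qquad\Lambda_t=\frac1{\sqrt n}\sum_{i\le N}\varepsilon_iY_i .
\]
In distribution, $\Pi_s\oplus\Pi_t=\Pi_{s+t}$, $\Lambda_s\oplus\Lambda_t=\Lambda_{s+t}$ and $\Pi_t\oplus(-\Pi_t)=\Lambda_{2t}$.

\medskip\noindent\textbf{Step 1: reflection.} We claim that, whenever $4t$ is a positive integer,
\begin{equation}\label{eq:move}
\zeta\Big(\Pi_t,\ \tfrac12(\Pi_{2t}\oplus\Lambda_{2t})\Big)\le4t\delta .
\end{equation}
Let $T_m^\pm=n^{-1/2}\sum_{i\le m}(1/4\pm\xi_i)Y_i$. Given $Y_1,\dots,Y_n$, the map $h(\cdot+S_n/4)$ belongs to $\HH$ for each $h\in\HH$. Hence $\zeta(T_n^+,T_n^-)\le a$. For $m=4tn$, Lemma~\ref{lem:zeta}(a) gives $\zeta(T_m^+,T_m^-)\le4ta$.

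The weight $1/4+\xi_i$ equals $1$ with probability $1/4$ and is $0$ otherwise. The weight $1/4-\xi_i$ equals $-1/2$ with probability $1/4$ and is $1/2$ otherwise. By Jensen's inequality, a normalized sum of $Y_i$ over any subset of $\{1,\dots,n\}$ has expected norm at most $w$. So $\E\|T_n^\pm\|\le w$ and $\E\|T_m^\pm\|\le4tw$.

Now let $N$ be Poisson with mean $m$. By Lemma~\ref{lem:poi} and $t\ge1/4$,
\[
\zeta(T_m^\pm,T_N^\pm)\le\sqrt t\,\rho\le2t\rho .
\]
By Poisson thinning, $T_N^+=\Pi_t$ and $T_N^-=\frac12(\Pi_{3t}\oplus(-\Pi_t))=\frac12(\Pi_{2t}\oplus\Lambda_{2t})$ in distribution. This proves \eqref{eq:move}.

\medskip\noindent\textbf{Step 2: rescaling.} Let $t$ be a positive integer. Apply \eqref{eq:move} to each of the two summands in $\Lambda_t=\Pi_{t/2}\oplus(-\Pi_{t/2})$. Since $\Pi_t\oplus\Lambda_t\oplus(-\Pi_t)\oplus(-\Lambda_t)=\Lambda_{4t}$ in distribution,
\begin{equation}\label{eq:scale}
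\zeta\big(\Lambda_t,\tfrac12\Lambda_{4t}\big)\le4t\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: iteration.} Put $e(t)=\zeta(\Pi_t,\Lambda_t)/t$ and $l(t)=\E\|\Lambda_t\|/t$. By \eqref{eq:move}, \eqref{eq:scale} and $\Lambda_{4t}=\Lambda_{2t}\oplus\Lambda_{2t}$,
\[
\zeta(\Pi_t,\Lambda_t)\le8t\delta+\tfrac12\zeta(\Pi_{2t},\Lambda_{2t}),\qquad\text{that is,}\qquad e(t)\le8\delta+e(2t).
\]
By \eqref{eq:scale} and Lemma~\ref{lem:zeta}(c), $l(4t)\le l(t)/2+2\delta$. Hence $l(4^k)\le2^{-k}l(1)+4\delta$ for all $k\ge0$.

The classical symmetrization inequalities \citep[Lemma 2.3.6]{VW96} give $\E\|\Pi_t\|\le2\E\|\Lambda_t\|$ and $\E\|R_n\|\le2w$. So $e(t)\le2l(t)$ by Lemma~\ref{lem:zeta}(b), and $l(1)\le3w$ by Lemma~\ref{lem:poi}. Doubling $2k$ times yields
\[
e(1)\le16k\delta+e(4^k)\le(16k+8)\delta+6\cdot2^{-k}w .
\]
Lemma~\ref{lem:poi} also gives $\zeta(S_n,\Pi_1)\le\rho/2$ and $\zeta(R_n,\Lambda_1)\le\rho$. Therefore
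\[
\zeta(S_n,R_n)\le(16k+10)\delta+6\cdot2^{-k}w .
\]
With $k=\lceil\log_2(1+w/\delta)\rceil$, the right side is at most $\delta\{16\log_2(1+w/\delta)+32\}$, as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:net}}]
By Lemma~\ref{lem:loo}(a) and $W(y')\le W(y)+W(y-y')$, it suffices to show that $A(y')\lesssim\sqrt{W(y')\ell}+\ell$. Fix $I$ and $h\in\HH$. On the span of the $y_i'$, the function $h$ is a maximum of at most $2N+1$ of its pieces. For $0<\lambda\le\sqrt n$, let
\[
h_\lambda(x)=\lambda^{-1}\log\sum_j\exp\{\lambda(s_jx(t_j)+b_j)\},
\]
with the sum over these pieces. This function is convex and $1$-Lipschitz, and $0\le h_\lambda-h\le\sqrt n\,\ell/\lambda$ on the span.

Let $V_i$ equal $\xi_i$ with probability $p$ and $-\xi_i$ otherwise, independently over $i$. Define
\[
\Psi(p)=\E h_\lambda\Big(n^{-1/2}\sum_{j\in I}V_jy_j'\Big),\qquad
\psi_i(v)=\E h_\lambda\Big(n^{-1/2}\Big(vy_i'+\sum_{j\in I\setminus\{i\}}V_jy_j'\Big)\Big).
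\]
Then $\Psi'(p)=\sum_{i\in I}\E[\psi_i(\xi_i)-\psi_i(-\xi_i)]$.

Under the softmax weights, the second and third derivatives in $v$ are $\lambda$ times the variance and $\lambda^2$ times the third central moment of a variable bounded by $n^{-1/2}$. Hence $|\psi_i'''|\le2\lambda n^{-1/2}\psi_i''$, and $e^{-2}\psi_i''(0)\le\psi_i''\le e^2\psi_i''(0)$ on $[-1,1]$. The variables $\xi_i$, $-\xi_i$ and $V_i$ all have mean $0$ and variance $3/16$. Taylor's formula therefore gives
\[
\big|\E[\psi_i(\xi_i)-\psi_i(-\xi_i)]\big|\lesssim\lambda n^{-1/2}\psi_i''(0)\lesssim\lambda n^{-1/2}\big(\E\psi_i(V_i)-\psi_i(0)\big).
\]
By Lemma~\ref{lem:loo}(b), $|\Psi'(p)|\lesssim\lambda W(y')/\sqrt n$. Integrating over $p\in[0,1]$, we get $A(y')\lesssim\lambda W(y')/\sqrt n+\sqrt n\,\ell/\lambda$. Choose $\lambda=\sqrt n\min\{1,\sqrt{\ell/W(y')}\}$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:ep}}\label{app:ep}

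\subsection{Proofs of Theorems~\ref{thm:obs} and~\ref{thm:band}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:obs}}]
Let $Y_i(f)=f(X_i)-Pf$, so that $\|Y_i\|\le1$. Let $R_n=n^{-1/2}\sum_i\varepsilon_iY_i$, and set
\[
W^0=W(Y_1,\dots,Y_n),\qquad A^0=A(Y_1,\dots,Y_n),\qquad \pi^0(s)=\E^*(\|R_n\|-s)_+ .
\]
Put $D=\|P_n-P\|$, $x=\log(7n/\gamma)>1$ and $u=\sqrt{w_n\kappa_n}+\kappa_n$. Since $w_n\le\sqrt n$, we have $\E D=w_n/\sqrt n\le\sqrt{w_n\kappa_n}$. By symmetrization, $w_n/2\le\E W^0\le2w_n$.

The differences $Y_i-\widehat Y_i$ all equal $P_n-P$. Moreover $\E|n^{-1/2}\sum_i\varepsilon_i|\le1$ and $2\E|n^{-1/2}\sum_{i\in I}\xi_i|\le1$. Hence
\begin{equation}\label{eq:center}
|\widehat w_n-W^0|\le D,\qquad|\widehat A_n-A^0|\le D,\qquad\big|\E^*(\|\G_n^*\|-s)_+-\pi^0(s)\big|\le D .
\end{equation}

\medskip\noindent\textbf{Step 1: concentration.} Let $B$ be one of $W^0$, $\pi^0(s)$ with $s\ge0$, and $A^0$. Let $B_i$ be the same quantity with $Y_i$ replaced by zero. We claim that
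\[
0\le B-B_i\le n^{-1/2},\qquad\sum_i(B-B_i)\le W^0,\qquad0\le B\le W^0 .
\]
For $W^0$ and $\pi^0(s)$ this follows from Lemma~\ref{lem:loo}(b).

For $A^0$, write $H^\pm(I)=\E^*h(\pm n^{-1/2}\sum_{j\in I}\xi_jY_j)$. As $\HH$ is closed under $h\mapsto h(-\,\cdot)$, the index $A^0$ is the supremum of $H^+(I)-H^-(I)$ over $I$ and $h$. Also, $A_i^0$ is the supremum over those $I$ that omit $i$, so $A_i^0\le A^0$. Choose $(I,h)$ within $\epsilon$ of the supremum. Since $H^-(I\setminus\{i\})\le H^-(I)$,
\[
A^0-A_i^0\le H^+(I)-H^+(I\setminus\{i\})+\epsilon .
\]
Apply Lemma~\ref{lem:loo}(b) and let $\epsilon\to0$. This proves the claim.

Thus $Z=\sqrt n(B+W^0)/2$ satisfies the hypotheses of Lemma~\ref{lem:conc}(b), and $\E Z\le2\sqrt n\,w_n$. With $t=2\sqrt{x\E Z}+4x$, the lemma shows that $(B+W^0)/2$ is within $4u$ of its mean, except with probability $2e^{-x}$. We use this for $B=A^0$ and for $B=\pi^0(j/\sqrt n)$, $0\le j\le n$. The case $j=0$ is $B=W^0$. Lemma~\ref{lem:conc}(a) gives $D\le\E D+\sqrt{x/(2n)}\le u$, except with probability $e^{-x}$. The total failure probability is at most $(2n+5)e^{-x}\le\gamma$.

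The function $\pi^0-\E\pi^0$ is $1$-Lipschitz, constant on $(-\infty,0]$, and zero on $[\sqrt n,\infty)$. So, on an event $\Omega_0$ of probability at least $1-\gamma$,
\begin{equation}\label{eq:good}
D\le u,\qquad|W^0-\E W^0|\le4u,\qquad|A^0-\E A^0|\le12u,\qquad\sup_s|\pi^0(s)-\E\pi^0(s)|\le13u .
\end{equation}

\medskip\noindent\textbf{Step 2: observable bounds.} On $\Omega_0$, \eqref{eq:center} and \eqref{eq:good} give $w_n\le2\widehat w_n+10u$. Therefore
\[
u\le\sqrt{2\widehat w_n\kappa_n}+\sqrt{10u\kappa_n}+\kappa_n\le\sqrt{2\widehat w_n\kappa_n}+u/2+6\kappa_n ,
\]
and so $u\le\widehat u_n$. It follows that
\begin{equation}\label{eq:wbound}
w_n\le2\widehat w_n+10\,\widehat u_n,\qquad\widehat w_n\le2w_n+5u,\qquad\E A^0+w_n/\sqrt n\le\widehat A_n+14u\le\widehat\delta_n .
\end{equation}
Proposition~\ref{prop:sym} is a deterministic inequality that holds for all admissible $\delta$. On $\Omega_0$ we may therefore use it with $\delta=\widehat\delta_n$. Together with Lemma~\ref{lem:zeta}(c), \eqref{eq:center} and \eqref{eq:good}, it bounds the left side of \eqref{eq:obs} by
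\[
16\,\widehat\delta_n\log_2\big(4+4w_n/\widehat\delta_n\big)+14u\le16\,\widehat\delta_n\log_2\big(7+8\widehat w_n/\widehat\delta_n\big)+\widehat\delta_n\le\widehat\eta_n .
\]
Finally, \eqref{eq:levy} follows from \eqref{eq:obs} and the inequalities
\[
t\,\mathbf 1\{z>s+t\}\le(z-s)_+-(z-s-t)_+\le t\,\mathbf 1\{z>s\}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:band}}]
We work on $\Omega_0$. Taking $t=2\widehat\eta_n/\theta$ in \eqref{eq:levy} gives, for $0<p<p+\theta<1$,
\[
c_n(p)\le c_n^*(p+\theta)+2\widehat\eta_n/\theta,\qquad c_n^*(p)\le c_n(p+\theta)+2\widehat\eta_n/\theta .
\]
By the first inequality, the first candidate in Algorithm~\ref{alg} is at least $c_n(1-\alpha_n)$. So is the second candidate, by \eqref{eq:wbound} and Lemma~\ref{lem:conc}(a). The second inequality, with $p=1-\alpha_n+\theta$, gives the upper bound in (i).

For (ii), note that $\kappa_n$ is bounded by a constant depending only on $\alpha$. By \eqref{eq:wbound}, both $u$ and $\widehat u_n$ are then at most a constant multiple of $1+\sqrt{w_n}$, and $2\widehat w_n\le4w_n+10u$. As $\alpha_n\ge\alpha/2$, (ii) follows. Lastly,
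\[
\PP\{\|\G_n\|>\widehat r_n\}\le\PP(\Omega_0^c)+\PP\{\|\G_n\|>c_n(1-\alpha_n)\}\le\gamma+\alpha_n=\alpha .\qedhere
\]
\end{proof}

\subsection{Designs and the proof of Theorem~\ref{thm:nogo}}

Let $K$ be a finite field with $M>n$ elements. Consider a finite set $V$ in which each point $x$ has a \emph{position} $z(x)\in K$. A \emph{design} on $V$ is a pair of probability distributions $\nu_0,\nu_1$ on the subsets of $V$ that contain exactly one point at each position. Sets in the support of $\nu_k$ are \emph{blocks of type $k$}. We require that every point lies in a block, and that the following hold.
\begin{itemize}
\item[(D1)] For each $J\subseteq K$ with $|J|\le n$, the points of a random block at the positions $J$ have the same joint law under $\nu_0$ and $\nu_1$.
\item[(D2)] Distinct blocks share at most $n$ points, and no block has both types.
\end{itemize}
Let $P_C$ be the uniform law on the block $C$. The positions of an i.i.d.\ sample from $P_C$ are i.i.d.\ uniform on $K$, whatever $C$ is. So (D1) implies
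\begin{equation}\label{eq:mix}
\int P_C^{\,n}\,\nu_0(dC)=\int P_C^{\,n}\,\nu_1(dC).
\end{equation}

The \emph{basic design} has $V=K^2$, with the first coordinate as position. Here $\nu_k$ is uniform on the graphs of the polynomials $kz^n+a_{n-1}z^{n-1}+\dots+a_0$. The values of such a random polynomial at any $n$ positions are i.i.d.\ uniform, which gives (D1). Distinct polynomials of degree at most $n$ agree at no more than $n$ positions, which gives (D2).

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nogo}}]
Take the basic design with $M\ge40n$. Let $\mathcal G$ consist of the functions $\mathbf 1_E-\mathbf 1_{B\setminus E}$, where $B$ is a block of type $1$ and $E\subseteq B$ has at most $n$ points. For a sample from $P_C$, put $D=\sup_{g\in\mathcal G}|P_ng-P_Cg|$.

If $C$ has type $1$, take $B=C$ and let $E$ be the set of sample points. This gives $2-2n/M\le D\le2$. If $C$ has type $0$, each $g$ is nonzero on at most $n$ points of $C$, so $D\le1+n/M$.

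Let $S=V\times\{-1,1\}$, and write $e$ for the second coordinate. Let $\mathcal P$ consist of the products of the laws $P_C$ with a fair sign, and put
\[
\F=\Big\{\frac12+\frac e4\pm\frac{\theta}{4\sqrt n}\,g:\ g\in\mathcal G\Big\}.
\]
Then
\begin{equation}\label{eq:split}
\|\G_n\|=\tfrac14|\G_n(e)|+\tfrac\theta4D,\qquad
\|G_P\|=\tfrac14|G_P(e)|+\tfrac{\theta}{4\sqrt n}\sup_{g\in\mathcal G}|G_P(g)| .
\end{equation}

We verify the listed properties. The first identity gives $\E\|\G_n\|\le3/4$. The two summands of $\|G_P\|$ are independent and $G_P(e)$ is standard normal. So $\Var(\|G_P\|)\ge(1-2/\pi)/16\ge1/50$, and each $f\in\F$ has variance at least $1/16$. On $C$, each $g$ is a constant plus a function that is bounded by $2$ and supported on at most $n$ points. Hence
\[
\E\sup_{g}|G_P(g)|\le2n\,\E\max_{x\in C}|G_P(\mathbf 1_{\{x\}})|\le2n\sqrt{2\log(2M)/M}.
\]
We choose $M$ so large that $\E\|G_P\|\le0.24$. The terms involving $g$ are bounded by $1/(4\sqrt n)$, so the covariance error is at most $\{(P_ne)^2+2n^{-1/2}+2n^{-1}\}/16$. Its mean is below $n^{-1/2}$. Finally, apply Proposition~\ref{prop:net} with $N=1$ and $y_i'=(e(X_i)-P_ne)/4$. Since $W(y-y')\le\theta/2$ and $\widehat w_n\le1$, we get $\widehat A_n\lesssim\theta+n^{-1/4}$.

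By \eqref{eq:mix}, the error probabilities of any test between the two types, averaged over $\nu_0$ and $\nu_1$, sum to one. Every test therefore errs with probability at least $1/2$ under some $P\in\mathcal P$.

By \eqref{eq:split}, the values of $\E\|\G_n\|$ under the two types are separated by more than $\theta/5$. An estimator with error below $\theta/10$ identifies the type, which proves (i).

For (ii), let $\theta=1$. Under type $1$ we have $\PP\{\|\G_n\|\le0.48\}=0$. Under type $0$ this probability is at least $\PP\{|\G_n(e)|\le0.8\}$, which exceeds $1/2$ for large $n$ by the central limit theorem. An estimator with uniform error below $1/4$ again identifies the type.

For Remark~\ref{rem:g}, note also that $\PP\{\|G_P\|\le0.48\}\ge1/2$ by Markov's inequality. So the Gaussian approximation errs by at least $1/2$ under type $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

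The basic design separates the two types by a factor of two. To reach four, the value of a function at a point outside $B$ must reflect how the block of that point meets $B$. We therefore need designs in which any two blocks interact in a controlled way.

Call two distinct points \emph{adjacent} if they lie in a common block. An \emph{obstruction} is either a clique contained in no block, or an induced cycle of length four.

\begin{lemma}[Lifting]\label{lem:lift}
For every design on $V$ there are a design on a finite set $V'$ and a map $V'\to V$ with the following properties. The map preserves positions and sends blocks to blocks of the same type. No subset of $V'$ is mapped bijectively onto an obstruction $U$ in such a way that every edge of $U$ is the image of an edge.
\end{lemma}

\begin{proof}
Draw $B\sim\nu_k$. Independently for each obstruction $U$, give random labels to the points of $U\cap B$ as follows.
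\begin{itemize}
\item If $U$ is a clique, then $|U\cap B|\le|U|-1$. Use a uniformly random injection into $\{1,\dots,|U|-1\}$.
\item If $U$ is a cycle, one of its edges is marked in advance. The set $U\cap B$ is empty, a point, or an edge. Use a uniformly random $\{0,1\}$-labeling, subject to the rule that the ends of the marked edge differ and the ends of any other edge agree.
\end{itemize}
Write $\chi$ for the resulting assignment, and $\chi_x$ for the list of labels of $x$. For each $E\subseteq B$, the conditional law of $(\chi_x)_{x\in E}$ depends only on $E$, and not on $B$ or $k$.

Fix a finite field $K'\supseteq K$ and an injective encoding of all possible triples $(k,B,\chi)$ as elements of $K'$. Let $\phi$ be a polynomial over $K'$ of degree at most $n$. Its coefficient of $z^n$ is the code of $(k,B,\chi)$, and its other coefficients are independent and uniform. Define $\nu_k'$ as the law of
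\[
\{(x,\chi_x,\phi(z(x))):x\in B\}.
\]
Let $V'$ be the union of these blocks. Map each triple to its first component, and give it the position of that component.

At any $n$ positions, the values of $\phi$ are i.i.d.\ uniform and independent of $(B,\chi)$. So (D1) is inherited. Any $n+1$ points of a new block determine $\phi$, and hence $(k,B,\chi)$. This gives (D2).

Adjacent points of $V'$ obey the labeling rules. A lift of a clique $U$ would need $|U|$ distinct labels out of $|U|-1$. A lift of a cycle would change label exactly once around the cycle. Both are impossible.
\end{proof}

Start from the basic design $V_0$ and lift it $L$ times to obtain $V_0,\dots,V_L$. For $E\subseteq V_L$, write $E_\ell$ for its image in $V_\ell$.

\begin{lemma}[Most levels are good]\label{lem:good}
Let $B$ and $C$ be blocks of $V_L$ of types $1$ and $0$. For all but at most $M^2$ levels $\ell\in\{0,\dots,L-1\}$, the following hold.
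\begin{itemize}
\item[(a)] Every point of $C_\ell\setminus B_\ell$ has at most $n$ neighbors in $B_\ell$.
\item[(b)] For all but at most $n$ points of $C_\ell\setminus B_\ell$, the set of neighbors in $B_\ell$ is exactly $B_\ell\cap C_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal R_\ell$ be the set of pairs $(z,z')\in K^2$ such that the point of $B_\ell$ at $z$ and the point of $C_\ell$ at $z'$ are equal or adjacent. Equality is possible only if $z=z'$, and adjacency only if $z\ne z'$. Both relations are preserved by the map $V_{\ell+1}\to V_\ell$, so $\mathcal R_{\ell+1}\subseteq\mathcal R_\ell$. Hence $\mathcal R_{\ell+1}=\mathcal R_\ell$ for all but at most $M^2$ levels.

At such a level, the map is a graph isomorphism from $B_{\ell+1}\cup C_{\ell+1}$ onto $B_\ell\cup C_\ell$. By Lemma~\ref{lem:lift}, $B_\ell\cup C_\ell$ contains no obstruction.

For $x\in C_\ell\setminus B_\ell$, let $\mathcal N(x)$ be its set of neighbors in $B_\ell$. This set contains $B_\ell\cap C_\ell$. The clique $\{x\}\cup\mathcal N(x)$ lies in some block, which differs from $B_\ell$ because it contains $x$. So (D2) gives (a). In the same way, each point of $B_\ell\setminus C_\ell$ has at most $n$ neighbors in $C_\ell$.

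The sets $\mathcal N(x)$ are nested. Indeed, if $y\in\mathcal N(x)\setminus\mathcal N(x')$ and $y'\in\mathcal N(x')\setminus\mathcal N(x)$, then $x,y,y',x'$ is an induced cycle. Consider the points $x$ with $\mathcal N(x)\ne B_\ell\cap C_\ell$. If there are any, the smallest of their sets $\mathcal N(x)$ contains a point of $B_\ell\setminus C_\ell$. This point is adjacent to all of them, so there are at most $n$. This proves (b).
\end{proof}

On the triangle $\{s,t\ge0,\ s+t\le1\}$ define
\[
m(s,t)=\frac{s-t}{1-\min\{s,t\}} .
\]

\begin{lemma}\label{lem:m}
The function $m$ takes values in $[-1,1]$, increases in $s$, and decreases in $t$. It satisfies $m(t,s)=-m(s,t)$ and
\begin{equation}\label{eq:m}
2s+(1-s)\,m(1-t,t)\le1+m(s,t).
\end{equation}
\end{lemma}

\begin{proof}
We have $m=1-\frac{1-s}{1-t}$ for $s\ge t$, and $m=\frac{1-t}{1-s}-1$ for $s\le t$. This gives everything except \eqref{eq:m}.

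If $t\le1/2$, put $v=\frac{1-s}{1-t}$. The left side of \eqref{eq:m} equals $2-v$. The right side equals $2-v$ if $s\ge t$, and $1/v\ge2-v$ otherwise.

If $t>1/2$, then $s<t$. Put $v=1-s\in[t,1]$. Then \eqref{eq:m} is equivalent to
\[
(4-1/t)v^2-2v+1-t\ge0 .
\]
The left side equals $(2t-1)^2$ at $v=t$, and its derivative is at least $8t-4>0$ for $v\ge t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:four}}]
Let $S=V_L$. Take a block $B$ of type $1$ and a set $E\subseteq B$ with $|E|\le n$. For $x\in V_\ell\setminus B_\ell$, let $ns(x)$ and $nt(x)$ be the numbers of neighbors of $x$ in $E_\ell$ and in $B_\ell\setminus E_\ell$. Define $g_\ell:V_\ell\to[-2,2]$ by
\[
g_\ell(x)=\begin{cases}
2,&x\in E_\ell,\\
-2,&x\in B_\ell\setminus E_\ell,\\
m(s(x),t(x)),&x\notin B_\ell\text{ and }s(x)+t(x)\le1,\\
0,&\text{otherwise.}
\end{cases}
\]
Regard $g_\ell$ as a function on $S$ through the map $V_L\to V_\ell$, and put $g_{B,E}=L^{-1}\sum_{\ell<L}g_\ell$. Let $\F$ consist of all functions $\frac12+\theta n^{-1/2}g_{B,E}$. These take values in $[0,1]$. Under $P_C$ we have $\|\G_n\|=\theta D$, where
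\[
D=\max_{B,E}|P_ng_{B,E}-P_Cg_{B,E}|\le4 .
\]

\medskip\noindent\textbf{Blocks of type 1.} Take $B=C$ and let $E$ be the set of sample points. Then $P_ng_{B,E}=2$ and $P_Cg_{B,E}\le-2+4n/M$. So, for every sample,
\begin{equation}\label{eq:type1}
D\ge4-4n/M .
\end{equation}

\medskip\noindent\textbf{Blocks of type 0.} By (D1), the set $E$ of sample points lies in some block $B$ of type $1$. Then $P_ng_{B,E}=2$. Since $g_\ell\le1$ outside $B_\ell$ and $|B_\ell\cap C_\ell|\le n$, we have $P_Cg_{B,E}\le1+n/M$. Thus $D\ge1-n/M$.

For the upper bound, suppose that the sample points are distinct. This fails with probability at most $n^2/M$. Their images in each $C_\ell$ are then distinct too. Fix any $(B,E)$ and a level $\ell$ as in Lemma~\ref{lem:good}. Put
\[
s=|C_\ell\cap E_\ell|/n,\qquad t=|C_\ell\cap(B_\ell\setminus E_\ell)|/n .
\]
By (D2), $s+t\le1$. By Lemma~\ref{lem:good}(b), $g_\ell=m(s,t)$ at all but at most $2n$ points of $C_\ell$. So
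\[
|P_Cg_\ell-m(s,t)|\le6n/M .
\]

Each $x\in C_\ell\setminus B_\ell$ has $s(x)\ge s$ and $t(x)\ge t$. It also has $s(x)+t(x)\le1$, by Lemma~\ref{lem:good}(a). The monotonicity of $m$ gives
\[
m(s,1-s)\le g_\ell(x)\le m(1-t,t).
\]
At most $sn$ sample points have the value $2$, and all the others have a value of at most $m(1-t,t)$. By \eqref{eq:m},
\[
P_ng_\ell\le2s+(1-s)\,m(1-t,t)\le m(s,t)+1 .
\]
Likewise, at most $tn$ sample points have the value $-2$. By \eqref{eq:m} with $s$ and $t$ exchanged,
\[
P_ng_\ell\ge-2t+(1-t)\,m(s,1-s)\ge m(s,t)-1 .
\]
At each of the at most $M^2$ other levels, $|P_ng_\ell-P_Cg_\ell|\le4$. Averaging over the levels gives $D\le1+6n/M+4M^2/L$. Altogether,
\begin{equation}\label{eq:type0}
\E|D-1|\le6n/M+4M^2/L+3n^2/M .
\end{equation}

\medskip\noindent\textbf{Conclusion.} Choose $M$, and then $L$, so large that the right side of \eqref{eq:type0} is at most $\epsilon$. Then also $4n/M\le\epsilon$. By \eqref{eq:type1} and the validity of $\widehat r$, the event $\{\widehat r\ge(4-\epsilon)\theta\}$ has probability at least $1-\alpha$ under every block of type $1$. By \eqref{eq:mix}, the same is true under some block of type $0$. For this block, \eqref{eq:type0} gives $\E|\|\G_n\|-\theta|\le\epsilon\theta$.
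\end{proof}

\section{Proofs of the results in Section~\ref{sec:app}}\label{app:app}

We use two observations. First, if $w_n=O(1)$ and $\widehat A_n=o_P(1)$, then $\widehat w_n=O_P(1)$ by \eqref{eq:wbound}, and hence $\widehat\eta_n=o_P(1)$. Second, suppose that numbers $\tau_n>0$ satisfy
\begin{equation}\label{eq:anti}
\widehat\eta_n=o_P(\tau_n),\qquad\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_s\PP\{s\le\|\G_n\|\le s+\epsilon\tau_n\}=0 .
\end{equation}
Then the coverage probability tends to $1-\alpha$. Indeed, for fixed small $\theta,\epsilon>0$, Theorem~\ref{thm:band}(i) gives $\widehat r_n\le c_n(1-\alpha_n+2\theta)+\epsilon\tau_n$ with probability tending to one. So the upper limit of the coverage is at most $1-\alpha+2\theta$ for every such $\theta$. The lower bound $1-\alpha$ holds for all $n\ge2$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:donsker}}]
Let $d_P$ be the standard deviation metric. By \citet[Corollary 2.3.12]{VW96}, a Donsker class is totally bounded for $d_P$ and satisfies
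\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\omega_n(\epsilon)=0,\qquad\text{where}\quad\omega_n(\epsilon)=\E\sup_{d_P(f,g)\le\epsilon}|\G_n(f)-\G_n(g)| .
\]
In particular $w_n=O(1)$. Let $\pi$ map each $f$ to a nearest point of a finite $\epsilon$-net. Apply Proposition~\ref{prop:net} with $y_i=\widehat Y_i$ and $y_i'(f)=\widehat Y_i(\pi f)$. Symmetrization, with centering as in \eqref{eq:center}, gives $\E W(y-y')\le3\omega_n(\epsilon)$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\widehat A_n=o_P(1)$. So $\widehat\eta_n=o_P(1)$.

The norm of a tight centered Gaussian process that is not identically zero has a continuous distribution function \citep{GMR07}. Since $\|\G_n\|$ converges in law to $\|G_P\|$, \eqref{eq:anti} holds with $\tau_n=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hd}}]
We have $\widehat w_n\le\sqrt{2\log(2d)}$. Proposition~\ref{prop:net} with $y'=y$ gives $\widehat\delta_n=O((\log^3(dn)/n)^{1/4})$. Since $\widehat w_n/\widehat\delta_n\le n$, it follows that $\widehat\eta_n=o(\tau_n)$ for $\tau_n=1/\sqrt{\log(2d)}$.

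Now use two known results for bounded coordinates with variances bounded below. The Kolmogorov distance between $\|\G_n\|$ and $\|G_P\|$ is $O((\log^5(dn)/n)^{1/4})$ \citep[Theorem 2.1]{CCKK22}. Also, $\sup_s\PP\{s\le\|G_P\|\le s+t\}=O(t\sqrt{\log(2d)})$ by Nazarov's inequality \citep[Lemma A.1]{CCK17}. Together these give \eqref{eq:anti}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sets}}]
The upper bound is Proposition~\ref{prop:net} with $y'=y$. The consistency claim follows from it, the first observation above, and \eqref{eq:levy}.

For the lower bound, let $I$ index a shattered set of $v_n$ sample points. For $J\subseteq I$, choose $f_J\in\F$ with $f_J(X_i)=\mathbf 1\{i\in J\}$ for $i\in I$. Put
\[
h(x)=\max_{J\subseteq I}\{x(f_J)-|J|/(4\sqrt n)\}.
\]
Then $h(\pm n^{-1/2}\sum_{i\in I}\xi_i\widehat Y_i)$ differs from $n^{-1/2}\sum_{i\in I}(\pm\xi_i-1/4)_+$ by at most $n^{-1/2}|\sum_{i\in I}\xi_i|$. This error has mean at most $\frac12\sqrt{v_n/n}$. Since $\E(\xi_i-1/4)_+=1/8$ and $\E(-\xi_i-1/4)_+=0$, the lower bound follows.
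\end{proof}

\end{document}
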